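# Maximal Finite Sample Smeariness on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Finite sample smeariness* (FSS) is measured by the modulation, the factor by which the variance of a sample Fréchet mean exceeds its Euclidean value. Eltzner, Hundrieser and Huckemann obtained arbitrarily large modulation on spheres $\mathbb S^m$, $m\ge4$, from local means of rotationally symmetric distributions reaching beyond a hemisphere. We determine how large the modulation of a global mean can be when the radius $r$ of the support is given. For $m\ge2$, $r<\pi/2$ and $\varepsilon=\cos r$, the largest modulation at sample size $n$ is $\min\{n,m/\varepsilon,1/\varepsilon^2\}$, up to absolute constants. One distribution on at most $4(m-1)$ points attains this order for all $n$ at once. The upper bound holds on every complete $m$-manifold of curvature at most one, provided $r$ is also less than half the injectivity radius. For rotationally symmetric distributions and $m\ge3$, we find the supremum of the limiting modulation exactly. It diverges at a critical radius with exponent four. On $\mathbb S^2$ it diverges at $r=\pi$ with exponent two.

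## 1 Introduction

On positively curved spaces, sample Fréchet means fluctuate more than Euclidean averages. They may converge at a slower, *smeary* rate (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019). Even at the classical rate, their variance may be inflated enough to invalidate quantile based tests (Hundrieser et al., 2020). Eltzner et al. (2021) showed that this inflation, FSS, affects all nonsmeary rotationally symmetric distributions on spheres other than point masses. They also showed that for $m\ge4$ a point mass together with a ring beyond a certain polar angle $\theta_m>\pi/2$ makes it arbitrarily large, provided the pole is the global mean. We ask how far the dimension and the radius can be lowered, and how much FSS a given radius permits.

Two lines of work bear on this question. The first concerns balls of radius $r<\pi/2$. Following results of Brunel and Serres (2025) for smaller balls, Boukhateb et al. (2026) and Schötz (2026) bounded the modulation in CAT(1) spaces by constants depending only on $r$, and observed that the restriction on the radius is needed. The second studies derivatives of the Fréchet function at the pole (Tran, 2021; Eltzner, 2022). There, Pal (2026b) proved that $\theta_m$ is the threshold for smeary local means of rotationally symmetric densities avoiding the antipode, and that none exist for $m=2,3$. This does not bound the modulation: the Hessian at a local mean can be arbitrarily small at radii below $\theta_m$ (Pal, 2026a, Remark 5.8).

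In Section 3 we determine the order of the largest modulation jointly in sample size, dimension and radius, without any symmetry. Four points in an open hemisphere of $\mathbb S^2$ already give arbitrarily large FSS. Our example shows that a dimension-free bound must be at least of order $1/\varepsilon^2$, where $\varepsilon=\cos r$. In fixed dimension we prove that the true order is $1/\varepsilon$.

In Section 4 we return to rotational symmetry and to the limit $n\to\infty$. For $m\ge3$, the family of Eltzner et al. (2021) turns out to be exactly extremal at every radius below the critical one. We compute the extremal value and its order of divergence. In particular, for the limiting modulation under rotational symmetry with a fixed hole at the antipode, neither their angle $\theta_m$ nor their restriction $m\ge4$ can be improved.

## 2 Modulation and Squared Distance on Spheres

Let $\mathbb S^m\subset\mathbb R^{m+1}$, $m\ge2$, carry the distance $d(x,y)=\arccos(x^Ty)$. For i.i.d. copies $X_1,\dots,X_n$ of a random point $X$ put
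$$F(p)=\mathbb E[d(X,p)^2],\qquad F_n(p)=\frac1n\sum_{i=1}^n d(X_i,p)^2 .$$
The same notation is used on Riemannian manifolds.

**Assumptions 1.** $X$ is not a.s. constant, $F$ has a unique global minimizer $\mu$, and $\hat\mu_n$ is a measurable, possibly randomized, selection of a global minimizer of $F_n$.

**Definition 2.** Let $\Theta=d(X,\mu)$, $V=\mathbb E[\Theta^2]$ and $V_n=\mathbb E[d(\hat\mu_n,\mu)^2]$. The *modulation* is $\mathfrak m_n=nV_n/V$. If $\mathfrak m_n$ has a finite limit greater than one, $X$ is *Type I finite sample smeary*.

A *regular ball* is a closed ball of radius $0<r<\frac12\min\{\pi,\operatorname{inj}M\}$ in a complete Riemannian manifold $M$ with sectional curvature at most one. Regular balls are geodesically convex. On $\mathbb S^m$ they are the caps of radius $r<\pi/2$.

**Theorem 3** (Afsari, 2011). *A distribution on a regular ball has a unique Fréchet mean. It lies in the ball and is the only point $\mu$ of the ball with $\mathbb E[\log_\mu X]=0$.*

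Passing from the central limit theorem to the modulation requires uniform integrability, which a standard peeling argument provides.

**Lemma 4.** *Let $X$ on $\mathbb S^m$ satisfy Assumptions 1. Suppose that its support avoids $-\mu$ and that $H=\operatorname{Hess}F(\mu)$ is positive definite. With $\Sigma=\operatorname{Cov}[\log_\mu X]$,*
$$\lim_{n\to\infty}\mathfrak m_n=\operatorname{trace}(4H^{-1}\Sigma H^{-1})/V .$$

*Proof.* Under these hypotheses $\sqrt n\log_\mu\hat\mu_n$ converges in law to $\mathcal N(0,4H^{-1}\Sigma H^{-1})$ (Bhattacharya and Lin, 2017). By compactness, $F(p)-F(\mu)\ge c\,d(p,\mu)^2$ for all $p$.

Let $Z=(F_n-F)\circ\exp_\mu$ and $q=m+1$. For almost every $v$, the gradient $\nabla Z(v)$ is an average of i.i.d. centered, uniformly bounded vectors, so $\mathbb E\|\nabla Z(v)\|^q\le Cn^{-q/2}$. Morrey's inequality gives
$$\mathbb E\sup_{\|v\|\le\delta}|Z(v)-Z(0)|^q\le C\delta^qn^{-q/2}.$$
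If $\delta/2<d(\hat\mu_n,\mu)\le\delta$, then $\sup_{\|v\|\le\delta}|Z(v)-Z(0)|\ge c\delta^2/4$. Markov's inequality and dyadic summation yield $\mathbb P\{\sqrt n\,d(\hat\mu_n,\mu)>s\}\le Cs^{-q}$. Since $q>2$, second moments converge. ∎

All further arguments rest on the function $g(t)=\arccos^2t$. For $0\le\theta<\pi$ put
$$\chi(\theta)=1-\theta\cot\theta=\sum_{i\ge1}\frac{2\theta^2}{i^2\pi^2-\theta^2}=\frac{\theta^2}3+\frac{\theta^4}{45}+\cdots ,$$
a power series with nonnegative coefficients. Then
$$g'(\cos\theta)=-\frac{2\theta}{\sin\theta},\qquad g''(\cos\theta)=\frac{2\chi(\theta)}{\sin^2\theta}=\chi''(\theta),\qquad \frac{\theta^2}3\le\chi(\theta)\le\frac{\pi\theta^2}{3(\pi-\theta)}.\tag{1}$$
Differentiating $(1-t^2)g''-tg'=2$ gives
$$(1-t^2)g^{(i+2)}-(2i+1)t\,g^{(i+1)}-i^2g^{(i)}=0,\qquad i\ge1 .\tag{2}$$
From $\theta/\sin\theta=\int_0^\infty(\cosh s+\cos\theta)^{-1}ds$ and the substitution $\cosh s=1+(1+t)v$, we obtain for $i\ge1$
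$$\frac{(-1)^ig^{(i)}(t)}{2(i-1)!}=\int_0^\infty\frac{ds}{(\cosh s+t)^i}=\frac1{(1+t)^{i-1/2}}\int_0^\infty\frac{dv}{(1+v)^i\sqrt{v(2+(1+t)v)}} .\tag{3}$$
Thus $g$ is convex. Since $\cosh s\ge1$ and the last integral decreases in $t$, we have on $(-1,1]$
$$|g^{(i)}(t)|\asymp(1+t)^{1/2-i},\qquad i-\tfrac12\le(1+t)\frac{|g^{(i+1)}(t)|}{|g^{(i)}(t)|}\le i .\tag{4}$$
Here $\asymp$ means that the ratio of the two sides stays between positive constants.

## 3 How Large can Finite Sample Smeariness be Inside a Hemisphere?

In this section $0<r<\pi/2$, $\varepsilon=\cos r$ and $\mathcal C=\{x\in\mathbb S^m:x^To\ge\varepsilon\}$. The center $o$ need not be the mean. The letters $c,C$ denote positive absolute constants.

We begin with a variance inequality, which also applies to empirical distributions. Dimension-free inequalities of this kind appear in Boukhateb et al. (2026) and Schötz (2026).

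**Lemma 5.** *Let $X\in\mathcal C$ and $\lambda=\mathbb E[\Theta\cot\Theta]$. Then $\mathbb E[g'(X^T\mu)X]=-2\lambda\mu$, and for all $p\in\mathbb S^m$*
$$F(p)-F(\mu)\ge\mathbb E[g'(X^T\mu)X^T(p-\mu)]=\lambda\|p-\mu\|^2 .$$
*Moreover $\lambda\ge\varepsilon$, $\ \chi(\Theta)\le2\lambda\Theta^2/\varepsilon$ and $1/\lambda\le1+2V/\varepsilon$.*

*Proof.* By (1),
$$-\tfrac12g'(X^T\mu)X=\frac{\Theta}{\sin\Theta}X=\log_\mu X+(\Theta\cot\Theta)\,\mu .\tag{5}$$
Taking expectations gives the first identity, and convexity of $g$ gives the displayed inequality.

Let $\delta=\mu^To\in[\varepsilon,1]$. Taking the expected inner product of (5) with $o$ shows $\lambda\delta\ge\varepsilon$. Further, $\pi-\Theta\ge\pi/2-d(o,\mu)\ge\delta$. So (1) yields $\chi(\Theta)\le2\Theta^2/\delta\le2\lambda\Theta^2/\varepsilon$. In expectation this reads $1-\lambda\le2\lambda V/\varepsilon$. ∎

The next lemma is where the dimension enters, and its bound does not depend on $\varepsilon$. Controlling leave-one-out errors by a trace is an idea from the analysis of exp-concave losses (Koren and Levy, 2015; Gonen and Shalev-Shwartz, 2018). It needs adapting because $g'$ is unbounded.

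**Lemma 6.** *For $X\in\mathcal C$ and all $n\ge1$,*
$$\mathbb E[F(\hat\mu_n)-F(\mu)]\le\frac{400(m+1)}n,\qquad \mathbb E[F_n(\mu)-F_n(\hat\mu_n)]\le\frac{400(m+1)}n .$$

*Proof.* For $s,t\in(-1,1]$ put $a=g(t)-g(s)$ and $y=g'(s)(t-s)$. We claim
$$a\le\tfrac52|y|,\qquad a-y\ge\frac{y^2}{12+2|y|}.\tag{6}$$
The first inequality is trivial for $t\ge s$. For $t<s=\cos\theta$, convexity gives
$$\frac a{|y|}\le\frac{g(-1)-g(s)}{(1+s)|g'(s)|}=\frac{(\pi^2-\theta^2)\tan(\theta/2)}{2\theta}=\sum_{i\text{ odd}}\frac{2(\pi^2-\theta^2)}{i^2\pi^2-\theta^2}\le\frac{\pi^2}4 .$$
For the second, (1) shows $g'^2\le6g''$. Hence $e^{-g/6}$ is concave and $e^{-a/6}\le1-y/6$. Now apply $u-\log(1+u)\ge u^2/(2+2|u|)$ to $u=-y/6$.

Let $x_0,\dots,x_n\in\mathcal C$ have mean $b$, and let $b_i$ be the mean with $x_i$ omitted. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the subspace
$$\big\{(g'(x_j^Tb)\,x_j^Tz)_{j=0}^n:z\in\mathbb R^{m+1}\big\},$$
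so that $\operatorname{trace}\Pi\le m+1$. Fix $i$, and let $a_j,y_j$ be the quantities in (6) for $s=x_j^Tb$ and $t=x_j^Tb_i$. The vector $\mathbf y=(y_j)$ lies in this subspace, so $y_i^2\le\Pi_{ii}\|\mathbf y\|^2$.

Minimality of $b_i$ gives $\sum_{j\ne i}a_j\le0$, and Lemma 5 gives $\sum_jy_j\ge0$. Therefore
$$\pi^2\ge a_i\ge\sum_j(a_j-y_j)\ge\frac{\|\mathbf y\|^2}{12+2\|\mathbf y\|}.$$
This forces $\|\mathbf y\|\le25$, and then $\|\mathbf y\|^2\le62a_i$. By (6), $a_i^2\le\frac{25}4\cdot62\,\Pi_{ii}a_i$, so $a_i\le400\,\Pi_{ii}$. Summing over $i$,
$$\sum_{i=0}^n\big(d(x_i,b_i)^2-d(x_i,b)^2\big)\le400(m+1).$$
For an i.i.d. sample of size $n+1$ this yields
$$\big(\mathbb E[F(\hat\mu_n)]-V\big)+\big(V-\mathbb E[F_{n+1}(\hat\mu_{n+1})]\big)\le\frac{400(m+1)}{n+1}.$$
Both brackets are nonnegative. The only remaining case is the second assertion for $n=1$, which follows from $V\le\pi^2$. ∎

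**Theorem 7.** *Let $X$ be nonconstant and supported in a regular ball of radius $r$ in a manifold of dimension $m\ge2$. Then for all $n\ge1$*
$$\mathfrak m_n\le C\min\Big\{n,\frac m\varepsilon,\frac1{\varepsilon^2}\Big\}.$$

*Proof.* First let $X\in\mathcal C\subset\mathbb S^m$. We prove the bound for $n\mathbb E[R^2]/V$, where
$$R=\max\{\|p-\mu\|:p\in\mathbb S^m,\ F_n(p)\le F_n(\mu)\}.$$
This suffices, since $d(\hat\mu_n,\mu)\le\pi R/2$. With $\Theta_i=d(X_i,\mu)$ put
$$\bar v=\frac1n\sum_i\log_\mu X_i,\qquad \xi=1-\frac1{n\lambda}\sum_i\Theta_i\cot\Theta_i,\qquad \zeta=F_n(\mu)-V .$$
These are centered. Using Lemma 5 for $\xi$,
$$\mathbb E\|\bar v\|^2=\frac Vn,\qquad \mathbb E[\xi^2]\le\frac{4\pi^2V}{n\varepsilon^2},\qquad \mathbb E[\zeta^2]\le\frac{\pi^2V}n .\tag{7}$$
Minkowski's inequality gives $d(p,\mu)\le F_n(p)^{1/2}+F_n(\mu)^{1/2}$. Convexity of $g$ and (5) give
$$F_n(p)-F_n(\mu)\ge-2\bar v^T(p-\mu)+\lambda(1-\xi)\|p-\mu\|^2 .$$
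Consequently
$$R^2\le4(V+\zeta),\qquad(1-\xi)R\le2\|\bar v\|/\lambda .\tag{8}$$
The first inequality gives $\mathbb E[R^2]\le4V$. As $R\le2$, the second gives $R\le2\|\bar v\|/\varepsilon+2|\xi|$, hence $\mathbb E[R^2]\le CV/(n\varepsilon^2)$. It remains to show $\mathbb E[R^2]\le CmV/(n\varepsilon)$.

*Case $V<\varepsilon$.* Here $1/\lambda\le3$. If $|\xi|\le1/2$, then $R\le12\|\bar v\|$ by (8). Otherwise $R^2\le16V\xi^2+8|\zeta\xi|$. By (7) and the Cauchy–Schwarz inequality, $\mathbb E[R^2]\le CV/(n\varepsilon)$.

*Case $V\ge\varepsilon$.* If $\zeta>V$, then $R^2\le8\zeta^2/V$, whose expectation is at most $8\pi^2/n\le8\pi^2V/(n\varepsilon)$. If $\zeta\le V$, both the population and the empirical distribution have variance at most $2V$. So Lemma 5 holds for both with $1/\lambda\le5V/\varepsilon$. Using $\|p-\mu\|^2\le2\|p-\hat\mu_n\|^2+2\|\hat\mu_n-\mu\|^2$, we get
$$R^2\le\frac{10V}\varepsilon\big(F_n(\mu)-F_n(\hat\mu_n)+F(\hat\mu_n)-F(\mu)\big).$$
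Lemma 6 completes this case.

Now let $X$ lie in a regular ball $B\subset M$ with center $o$. Identify $T_\mu M$ isometrically with the tangent space at a point $\tilde\mu\in\mathbb S^m$, and put $\Phi=\exp_{\tilde\mu}\circ\log_\mu$. This map preserves distances to $\mu$. The ball $B$ is convex and lies within distance $2r<\min\{\pi,\operatorname{inj}M\}$ of $\mu$, so $\Phi$ is 1-Lipschitz on $B$ by Rauch's comparison theorem.

Hence $\Phi(X)$ and $\tilde\mu$ lie in the cap of radius $r$ about $\Phi(o)$. By Theorem 3, $\Phi(X)$ has mean $\tilde\mu$, and its variance is $V$. Its sample Fréchet function satisfies
$$\tilde F_n(\Phi(\hat\mu_n))\le F_n(\hat\mu_n)\le F_n(\mu)=\tilde F_n(\tilde\mu).$$
Thus $d(\hat\mu_n,\mu)\le\pi R/2$, with $R$ formed from the image sample. ∎

For the matching example we start from two nearly antipodal points, whose Fréchet function is almost flat across the geodesic joining them. This is the mechanism behind the directional smeariness of Tran et al. (2021). We then add transversal noise of variance about $\varepsilon$ in as many directions as fit.

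**Theorem 8.** *Let $m\ge2$ and $k=\min\{m-1,\lfloor1/\varepsilon\rfloor\}$, and let $\mu,e_0,\dots,e_k\in\mathbb R^{m+1}$ be orthonormal. Let $\sigma,\tau\in\{\pm1\}$ and $I\in\{1,\dots,k\}$ be independent and uniform. Then*
$$X=\varepsilon\mu+\sin r\,\big(\sqrt{1-k\varepsilon}\;\sigma e_0+\sqrt{k\varepsilon}\;\tau e_I\big)\in\mathbb S^m$$
*has the unique mean $\mu$, satisfies $d(X,\mu)=r$, and for all $n\ge1$*
$$\mathfrak m_n\ge c\min\Big\{n,\frac m\varepsilon,\frac1{\varepsilon^2}\Big\}.$$

*Proof.* The mean is $\mu$ by symmetry and Theorem 3, and $V=r^2$. Write $p=\hat\mu_n$, $p_j=p^Te_j$, $w=-g'/2\ge1$, $\gamma=\sqrt{k\varepsilon}\sin r$ and $\nu=n/k$. Let $N_j$ count the observations with $I_i=j$. Let $S_j^\pm$ be the sum of $\tau_i$ over those among them with $\sigma_i=\pm1$. By Lemma 5 there is $\hat\lambda>0$ with
$$n\hat\lambda\,p=\sum_iw(X_i^Tp)X_i .\tag{9}$$

Suppose $d(p,\mu)\le\pi/3$. We have $X_i^Tp=t_{\sigma_i}+\gamma\tau_ip_{I_i}$, where $t_\pm=\varepsilon\,p^T\mu\pm\sin r\sqrt{1-k\varepsilon}\,p_0$. Both $X_i^Tp$ and $t_\pm$ lie in $[-\sqrt3/2,1]$, where $w$ and $|w'|$ are at most $C$. The $\mu$-component of (9) therefore gives $\hat\lambda\le C\varepsilon$. For $j\ge1$ the $e_j$-component gives
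$$\gamma\,|w(t_+)S_j^++w(t_-)S_j^-|\le(n\hat\lambda+C\gamma^2N_j)|p_j|\le Ck\varepsilon(\nu+N_j)|p_j| .$$
If $S_j^+S_j^-\ge0$, the left side is at least $\gamma|S_j^++S_j^-|$. Put
$$D_j=(S_j^++S_j^-)^2\,\mathbf 1\{S_j^+S_j^-\ge0\},\qquad Z=\frac1{k\varepsilon}\sum_{j=1}^k\frac{D_j}{(\nu+N_j)^2}.$$
Since $d(p,\mu)^2\ge\sum_jp_j^2$, we obtain $d(p,\mu)^2\ge cV\min\{1,Z\}$. This also holds, trivially, if $d(p,\mu)>\pi/3$.

Let $\mathbb E'$ denote expectation given all $I_i$ and $\sigma_i$. Then $S_j^+$ and $S_j^-$ are independent sums of random signs, so $N_j/2\le\mathbb E'D_j\le N_j$ and $\mathbb E'D_j^2\le3N_j^2$. With
$$W=\frac1{k\varepsilon}\sum_{j=1}^k\frac{N_j}{(\nu+N_j)^2}$$
it follows that $W/2\le\mathbb E'Z\le W$ and $\mathbb E'Z^2\le3W^2$. By Cauchy–Schwarz,
$$\mathbb E'\min\{1,Z\}\ge\mathbb E'\frac Z{1+Z}\ge\frac{(\mathbb E'Z)^2}{\mathbb E'[Z+Z^2]}\ge\frac1{16}\min\{1,W\}.$$

Let $W^*=\min\{\nu,1/\nu\}/\varepsilon$. As $N_j/(\nu+N_j)^2\le\min\{N_j,1/\nu\}$, always $W\le W^*$. With $N'$ binomial with parameters $n-1$ and $1/k$, Jensen's inequality gives
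$$\mathbb E[W]=\frac\nu\varepsilon\,\mathbb E[(\nu+1+N')^{-2}]\ge\frac{\nu}{\varepsilon(1+2\nu)^2}\ge\frac{W^*}9 .$$
By concavity, $\min\{1,W\}\ge(W/W^*)\min\{1,W^*\}$. Since $\nu/\varepsilon\ge1$, we conclude that $V_n\ge cV\min\{1,k/(n\varepsilon)\}$. Finally, $k\ge\frac12\min\{m,1/\varepsilon\}$. ∎

By Lemmas 4 and 5 the modulation of this example converges, so for small $\varepsilon$ it features Type I FSS of arbitrary size. Up to constants, its modulation curve grows linearly until $n=\min\{m/\varepsilon,1/\varepsilon^2\}$, is constant thereafter, and dominates the curve of every other distribution on the cap. For $r\ge\pi/2$ the largest modulation is of order $n$: the example still fits, and Minkowski's inequality always gives $\mathfrak m_n\le4n$.

## 4 Maximizing Finite Sample Smeariness under Rotational Symmetry

From now on constants may depend on $m$. Let $\mu$ be the north pole, and let $X$ be invariant under rotations about $\mu$, with polar angle $\Theta\le r<\pi$. Denote by $F_\theta(\psi)$ the Fréchet function of the uniform distribution on the ring at polar angle $\theta$, evaluated at polar angle $\psi$. Put
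$$\kappa(\theta,\psi)=\frac{\theta^2+\psi^2-F_\theta(\psi)}{\psi^2},\qquad\kappa(\theta,0)=\frac{m-1}m\chi(\theta).$$
Formula (12) below shows that $\kappa$ is continuous at $\psi=0$, and positive for $0<\theta<\pi$. Also $\kappa(0,\cdot)=0$. We have
$$F(\psi)-F(0)=\psi^2\big(1-\mathbb E[\kappa(\Theta,\psi)]\big),\qquad h:=1-\mathbb E[\kappa(\Theta,0)].\tag{10}$$
Thus $\mu$ is the unique mean if and only if $\mathbb E[\kappa(\Theta,\psi)]<1$ for all $\psi\in(0,\pi]$. The Hessian at $\mu$ is $2h\,\mathrm{Id}$, as in Eltzner et al. (2021). If $\mu$ is the unique mean and $h>0$, then $\lim\mathfrak m_n=h^{-2}$ by Lemma 4.

**Definition 9.** $\mathfrak M_m(r)$ is the supremum of $\lim_n\mathfrak m_n$ over all rotationally symmetric $X$ on $\mathbb S^m$ that satisfy Assumptions 1 with mean at the pole, $\Theta\le r$ and $h>0$.

For $r<\pi/2$, Theorem 3 and monotonicity of $\chi$ give $\mathfrak M_m(r)=(\frac1m+\frac{m-1}mr\cot r)^{-2}<m^2$. From $r=\pi/2$ on, the requirement that the mean be global becomes active. To handle it we use ring averages of higher derivatives of $g$, taken in higher dimensions. For $j\ge0$ let $U$ be the first coordinate of a uniform point on $\mathbb S^{m+2j-1}$, and set
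$$G_j(\theta,\psi)=\mathbb E[g^{(2j)}(t)],\qquad t=\cos\theta\cos\psi+U\sin\theta\sin\psi .$$
Then $G_0(\theta,\psi)=F_\theta(\psi)$, and $G_j>0$ for $j\ge1$. Each $G_j$ is symmetric in its arguments, even in $\psi$, and smooth on $[0,\pi]^2$ off the line $\theta+\psi=\pi$. Let
$$L_j=\partial_\psi^2+4j\cot\psi\,\partial_\psi-4j^2,\qquad \ell=\lfloor m/2\rfloor .$$

**Lemma 10.** *Off the line $\theta+\psi=\pi$,*
$$L_jG_j=2\cdot\mathbf 1\{j=0\}-\frac{m-2j-1}{m+2j}\sin^2\theta\;G_{j+1}.\tag{11}$$
*For $0<\theta,\psi<\pi$ the following hold.*

1. *If $j<\ell$, then $G_j(\theta,\cdot)$ is $C^1$. The function $G_\ell(\theta,\cdot)$ is integrable, and continuous with values in $(0,\infty]$. It is finite for odd $m$.*
2. *If $j\ge\ell$, then $G_j(\theta,\cdot)$ increases on $(0,\pi-\theta)$ and decreases on $(\pi-\theta,\pi)$.*
3. *$G_1(\theta,\cdot)$ is unimodal, that is, first nondecreasing and then nonincreasing.*
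4. *If $m\ge3$, then $G_1(\theta,\psi)/G_1(\theta,0)$ is nonincreasing in $\theta$.*

*Proof.* Let $f=g^{(2j)}$ and $N=m+2j$. We have
$$t_{\psi\psi}=-t,\qquad t_\psi^2=1-t^2-(1-U^2)\sin^2\theta,\qquad t+t_\psi\cot\psi=U\frac{\sin\theta}{\sin\psi}.$$
With (2), or the equation preceding it if $j=0$, this gives
$$L_j[f(t)]=2\cdot\mathbf 1\{j=0\}-(1-U^2)\sin^2\theta\,f''(t)+4j\frac{\sin\theta}{\sin\psi}\,Uf'(t).$$
The density of $U$ is proportional to $(1-u^2)^{(N-3)/2}$. Hence $\mathbb E[(1-U^2)f''(t)]=\frac{N-1}NG_{j+1}$. Integration by parts gives $\mathbb E[Uf'(t)]=\frac1N\sin\theta\sin\psi\,G_{j+1}$. This proves (11).

*Item 1.* Write $U=-\cos\phi$, so that $\phi$ has density proportional to $\sin^{m+2j-2}\phi$. For small $\eta=\theta+\psi-\pi$ we have $1+t\asymp\eta^2+\phi^2$ and $t_\psi^2\le2(1+t)$. By (4), the $\psi$-derivative of the weighted integrand is at most $C\phi^{m-2j-2}$ in absolute value, which is integrable for $j<\ell$.

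For $j=\ell$, the weighted integrand is of order $\phi^{m+2\ell-2}(\eta^2+\phi^2)^{1/2-2\ell}$ near $\phi=0$. For odd $m$ it is bounded. For even $m$ its integral is of order $\log(1/|\eta|)$. Dominated convergence gives the remaining claims.

*Item 2.* For $j\ge\ell$ the right side of (11) is nonnegative. So $\sin^{4j}\psi\,\partial_\psi G_j$ increases strictly on either side of $\pi-\theta$. It vanishes at $0$ and $\pi$, which determines its sign.

*Item 3.* By items 1 and 2, $G_\ell(\theta,\cdot)$ is unimodal. We descend from $j+1$ to $j$, for $1\le j<\ell$. Let $u=G_j(\theta,\cdot)$ and $q=u'\sin^{4j}\psi$. The function $q$ is continuous and vanishes at $0$ and $\pi$. By (11), off one point $q'$ has the sign of $u-v$, where $v$ is a positive multiple of the unimodal function $G_{j+1}(\theta,\cdot)$.

A component of $\{q<0\}$ contains points $s_1<s_2$ with $q'(s_1)<0<q'(s_2)$. Then $v(s_1)>u(s_1)>u(s_2)>v(s_2)$. Likewise, a component of $\{q>0\}$ contains points $s_3<s_4$ with $v(s_3)<v(s_4)$. Since $v$ is unimodal, no component of the first kind precedes one of the second. So $u$ is unimodal.

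*Item 4.* Let $u=G_1(\cdot,\psi)$ and $u_0=G_1(\cdot,0)=\chi''$. By symmetry and (11), $L_1u\le0$ and $L_1u_0=0$, with $L_1$ now acting on $\theta$. The Wronskian $(u'u_0-uu_0')\sin^4\theta$ vanishes at $0$ and has derivative $u_0\,L_1u\,\sin^4\theta\le0$ off $\pi-\psi$. For $m\ge4$ it is continuous, hence nonpositive.

For $m=3$ it vanishes on $(0,\pi-\psi)$, so $u/u_0$ is constant there. Beyond $\pi-\psi$, $u$ decreases and $u_0$ increases. Since $u$ is continuous, the claim follows. ∎

By item 1 and (11) for $j=0$, Taylor's formula gives
$$\kappa(\theta,\psi)=\frac{m-1}m\sin^2\theta\int_0^1(1-s)\,G_1(\theta,s\psi)\,ds .\tag{12}$$

We next locate the critical radius. Write $G_j=g^{(2j)}(\cos\theta)+A_j(\theta)\psi^2+B_j(\theta)\psi^4+O(\psi^6)$ and $z=-\cos\theta$. Letting $\psi\to0$ in (11) and using (2),
$$A_j=\frac{g^{(2j)}(-z)}{2(m+2j)}\big(4j^2-(m-2j-1)Q_{2j}(z)\big),\qquad Q_i(z)=z\,\frac{|g^{(i+1)}(-z)|}{|g^{(i)}(-z)|}.\tag{13}$$
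By (3) and Cauchy–Schwarz, $g''$ is log-convex, so $Q_2'>0$ on $(0,1)$. By (4), $Q_2$ runs from $0$ to $\infty$ there. For $m\ge4$, therefore, $A_1$ has a unique zero $\theta_m$. This zero is simple, $A_1>0$ below it, and (4) gives
$$\frac2{m-1}\le-\cos\theta_m\le\frac8{3m-1}.$$
By (11), $\theta_m$ is the zero of $\theta\mapsto F_\theta^{(4)}(0)$. It is thus the angle $\theta^*$ of Eltzner et al. (2021), called $\theta_{m,4}$ by Eltzner (2022) and $S_m$ by Pal (2026b). For $m=3$ we have $A_1>0$ throughout, and we set $\theta_3=\pi$.

**Theorem 11.** *Let $m\ge3$ and $\pi/2\le r<\theta_m$. Then*
$$\mathfrak M_m(r)=\Big(1-\frac{\kappa(r,0)}{\max_{0\le\psi\le\pi}\kappa(r,\psi)}\Big)^{-2}<\infty .$$
*The supremum is approached by mixtures of the point mass at $\mu$ and the uniform distribution on the ring at polar angle $r$. As $r\uparrow\theta_m$,*
$$\mathfrak M_m(r)\asymp(\theta_m-r)^{-4}.$$

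*Proof.* Let $\rho(\theta,\psi)=\kappa(\theta,\psi)/\kappa(\theta,0)$. By (12) and item 4 of Lemma 10, $\rho$ is nonincreasing in $\theta$. Also
$$\rho(\theta,\psi)=1+\frac{A_1(\theta)}{6\chi''(\theta)}\psi^2+\frac{B_1(\theta)}{15\chi''(\theta)}\psi^4+O(\psi^6),\tag{14}$$
locally uniformly in $\theta$. Let $\psi^*$ maximize $\rho(r,\cdot)$, with value $\rho^*$. As $A_1(r)>0$, we have $\rho^*>1$. If $\Theta\le r$ and $\mu$ is a global mean, then
$$1\ge\mathbb E[\kappa(\Theta,\psi^*)]\ge\rho^*\,\mathbb E[\kappa(\Theta,0)]=\rho^*(1-h).$$
So $h\ge1-1/\rho^*>0$.

Conversely, put mass $\alpha<1/\kappa(r,\psi^*)$ on the ring at $r$ and the rest at $\mu$. This is possible because $\kappa(r,\psi^*)\ge\kappa(r,\pi)=2r/\pi\ge1$. By (10), $\mu$ is the unique mean. As $\alpha\uparrow1/\kappa(r,\psi^*)$, the value $h=1-\alpha\kappa(r,0)$ decreases to $1-1/\rho^*$. This proves the formula.

*Divergence for $m\ge4$.* At $\theta_m$, (4) gives $Q_4\le\frac83Q_2=\frac{32}{3(m-3)}$. Hence $(m-5)Q_4<16$, and $A_2>0$ by (13). As $A_1(\theta_m)=0$, comparing coefficients of $\psi^2$ in (11) for $j=1$ yields
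$$28B_1(\theta_m)=-\frac{m-3}{m+2}\sin^2\theta_m\,A_2(\theta_m)<0 .$$
So $G_1(\theta_m,\cdot)$ initially decreases strictly, and by unimodality it never increases. By (12), $\rho(\theta_m,\psi)<1$ for all $\psi\in(0,\pi]$.

By continuity and compactness, $\psi^*\to0$ as $r\uparrow\theta_m$. In (14) the quadratic coefficient is of order $\theta_m-r$, and the quartic coefficient has a negative limit. Therefore $\rho^*-1\asymp(\theta_m-r)^2$, which is the claim.

*Divergence for $m=3$.* Put $\beta=\pi-r$. The proof of item 4 gives $G_1(r,\psi)/G_1(r,0)=\chi''(\psi)/\chi''(0)$ for $\psi\le\beta$. Thus
$$\rho^*\ge\rho(r,\beta)=3\chi(\beta)/\beta^2\ge1+\beta^2/15,$$
and $\mathfrak M_3(r)\le C\beta^{-4}$.

For the reverse bound, consider the uniform distribution on $\mathbb S^m$, for any $m\ge2$. It has $\mathbb E[\kappa(\Theta,\psi)]=1$ for $\psi>0$, because $F$ is constant. The same holds at $\psi=0$, because $\int_0^\pi(\theta\sin^{m-1}\theta)'\,d\theta=0$. Now move the mass of $\{\Theta>r\}$ to $\mu$. By (10) the pole becomes the unique mean, with
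$$h\asymp\int_r^\pi\chi(\theta)\sin^{m-1}\theta\,d\theta\asymp\beta^{m-1}.\tag{15}$$
For $m=3$ this gives $\mathfrak M_3(r)\ge c\beta^{-4}$. ∎

Since $\mathfrak M_m$ is nondecreasing, it is infinite from $\theta_m$ on when $m\ge4$.

The limit in Definition 9 cannot be replaced by the supremum over $n$. To see this, put mass $\alpha<1$ on the equator and the rest at $\mu$. Since $F_{\pi/2}\ge\pi^2/4$, the mean is unique and $\lim\mathfrak m_n\le m^2$. With probability $\alpha^n$, however, $F_n$ is symmetric about the equator. If ties are broken symmetrically, this gives $\mathfrak m_n\ge n\alpha^{n-1}$.

On $\mathbb S^2$ we combine the constraints at all angles $\psi$, and a different exponent appears.

**Theorem 12.** *For $\pi/2\le r<\pi$ we have $\mathfrak M_2(r)\asymp(\pi-r)^{-2}$.*

*Proof.* Let $\beta=\pi-r$. The lower bound follows from (15). It remains to show $h\ge c\beta$ whenever $\Theta\le r$ and $\mu$ is a global mean.

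*Step 1: an identity for $G_1$.* For $m=2$, $G_1$ is a ring average on $\mathbb S^4\subset\mathbb R^5$, whose pole we also call $\mu$. For functions on $\mathbb R^5$ put
$$\Lambda u=\frac12\int_{\mathbb R^5}\frac{u(\mu+y)+u(\mu-y)-2u(\mu)}{\|y\|^6}\,dy ,$$
a constant multiple of $(-\Delta)^{1/2}u(\mu)$. Up to a constant factor, $\|y\|^{-4}$ is the fundamental solution of $(-\Delta)^{1/2}$ on $\mathbb R^5$ (Landkof, 1972, Chapter I). Hence $\Lambda\|\cdot-y_0\|^{-4}=0$ for $y_0\ne\mu$. By scaling, the corresponding absolute integral equals $C\|\mu-y_0\|^{-5}$.

Let $x\in\mathbb S^4$ have polar angle $\theta\in[0,\pi)$. By Fubini's theorem and (3), $\Lambda$ annihilates
$$y\mapsto4\int_0^\infty\frac{s\,ds}{\|y+sx\|^4}=\|y\|^{-2}g''\big(x^Ty/\|y\|\big).$$
It therefore annihilates the average of this function over rotations about $\mu$. That average is $\|y\|^{-2}G_1(\theta,\psi)$, where $\psi$ is the polar angle of $y$.

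Split off $\|y\|^{-2}G_1(\theta,0)$. The remainder vanishes to second order at $\mu$, so $\Lambda$ acts on it by integration against $\|y-\mu\|^{-6}$. For $\|y\|=e^s$ we have $\|y-\mu\|^2=2e^s(\cosh s-\cos\psi)$. Integrating over $s$ with (3) gives
$$\int_0^\pi\big(G_1(\theta,\psi)-G_1(\theta,0)\big)K(\psi)\,d\psi=c_0\,G_1(\theta,0),\qquad K(\psi)=|g'''(-\cos\psi)|\sin^3\psi .\tag{16}$$
The constant $c_0$ is a multiple of $\Lambda\|\cdot\|^{-2}$ and does not depend on $\theta$. Taking $\theta=0$, where $G_1(0,\cdot)=\chi''$ is increasing, shows $c_0>0$.

*Step 2: an identity for $\kappa$.* By (1) and the relation $\chi'(\theta)=\theta-\chi(\theta)\cot\theta$,
$$K(\psi)=6\chi'(\pi-\psi)-4(\pi-\psi).$$
So $K(\pi)=K'(\pi)=0$ and $0\le K''(\psi)=6\chi'''(\pi-\psi)\le C\psi^{-4}$. At zero, $K=O(\psi^{-2})$ and $K'=O(\psi^{-3})$.

The function $\psi^2(\kappa(\theta,\psi)-\kappa(\theta,0))$ vanishes to fourth order at zero, uniformly in $\theta\le r$. Its second derivative is $\frac12\sin^2\theta\,(G_1(\theta,\psi)-G_1(\theta,0))$. Multiply (16) by $\frac12\sin^2\theta$, integrate by parts twice, and average over $\Theta$. With $e(\psi)=\mathbb E[\kappa(\Theta,\psi)-\kappa(\Theta,0)]$ we obtain
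$$\int_0^\pi e(\psi)\,\psi^2K''(\psi)\,d\psi=2c_0(1-h).\tag{17}$$

*Step 3: bounding $e$.* Since $\mu$ is a global mean, (10) gives $h\ge0$ and $e\le h$. For $0<\theta\le r$ and $\psi<\beta$, integrating (11) gives
$$\frac{\partial_\psi G_1(\theta,\psi)}\psi=\int_0^1\Big(4G_1+\tfrac14\sin^2\theta\,G_2\Big)(\theta,s\psi)\,\Big(\frac{\sin s\psi}{\sin\psi}\Big)^4ds .$$
Both factors are positive and nondecreasing in $\psi$, the first by item 2 of Lemma 10. Hence $(G_1(\theta,\psi)-G_1(\theta,0))/\psi^2$ is nondecreasing on $(0,\beta)$. By (12), so is $e(\psi)/\psi^2$.

It follows that $e(\psi)\le h\min\{1,\psi^2/\beta^2\}$. Then (17) yields
$$2c_0(1-h)\le Ch\int_0^\pi\min\{\psi^{-2},\beta^{-2}\}\,d\psi\le\frac{2Ch}\beta ,$$
and so $h\ge c\beta$. ∎

Theorem 12 gives the order of $\mathfrak M_2$, but neither its exact value nor the extremal distributions. We leave the following open.

**Conjecture 13.** *The product $(\pi-r)^2\,\mathfrak M_2(r)$ converges as $r\uparrow\pi$.*
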